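\documentclass[final,1p,times,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\sR}{\mathbb{R}}
\newcommand{\sN}{\mathbb{N}}
\newcommand{\sZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fB}{\mathcal{B}}
\newcommand{\fD}{\mathcal{D}}
\newcommand{\fG}{\mathcal{G}}
\newcommand{\fK}{\mathcal{K}}
\newcommand{\fL}{\mathcal{L}}
\newcommand{\fN}{\mathcal{N}}
\newcommand{\fT}{\mathcal{T}}
\newcommand{\fX}{\mathcal{X}}
\newcommand{\valpha}{\boldsymbol{\alpha}}
\newcommand{\vtheta}{\boldsymbol{\theta}}
\newcommand{\vomega}{\boldsymbol{\omega}}
\newcommand{\vnu}{\boldsymbol{\nu}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vl}{\boldsymbol{l}}
\newcommand{\vw}{\boldsymbol{w}}
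\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Elementary Proofs of the Error Bounds for DeepONet\\ with Physics-Informed Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Yang's theorem on the approximation of PDE solution operators by DeepONet in the $H^2$-norm. The original proof rests on optimal approximation rates for shallow and deep networks, the Bramble--Hilbert lemma and pseudo-spectral estimates. Ours uses Taylor's formula, the Sobolev embedding and the Fej\'er kernel. The main observation is that a branch network needs to read only $O(m^a)$ of its $m$ sensors, for some $a<1$, after which a crude construction fits the parameter budget. The resulting statement is stronger: one of the three error terms disappears, one hidden layer suffices for the branch networks, and the inputs need not be periodic. We also give a short proof of Yang's generalization bound for the PDE residual, in a sharper form that separates the branch from the trunk.
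\end{abstract}

\end{frontmatter}

\section{Introduction}

Operator learning treats a whole family of partial differential equations (PDEs) with a single trained model. For a second-order problem
\[
\fL u=f\ \text{ in }\Omega=[0,1]^d,\qquad u=0\ \text{ on }\partial\Omega,
\]
the object to be learned is the solution map $\fG_*:f\mapsto u$ on a set $\fX$ of source terms. DeepONet \citep{chen1995,lu2021} models this map by
\begin{equation}\label{don}
\fG(f;\vtheta)(\vy)=\sum_{k=1}^p\underbrace{\fB_k(\fD f)}_{\text{branch}}\;\underbrace{\fT_k(\vy)}_{\text{trunk}},
\end{equation}
where $\fD f\in\sR^m$ lists values of $f$ at fixed sensors, $\fB_k$ and $\fT_k$ are neural networks, and $\vtheta$ collects their parameters. Physics-informed training \citep{wang2021} minimizes the residual $\fL\fG(f;\vtheta)-f$, so its analysis must control two derivatives of the output.

\citet[Theorem~1]{yang2024} considers operators that are Lipschitz in $W^{n,\infty}$, $n\ge2$, on a bounded set of periodic $H^s$ functions. For $n+\frac d2<s'<s$, $\lambda\in[1,2]$ and large $q$, that theorem provides a DeepONet with
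\begin{equation}\label{yang}
\sup_{f\in\fX}\|\fG_*(f)-\fG(f;\vtheta)\|_{H^2(\Omega)}
\le C\Bigl(p^{-\frac{n-2}{d}}+p^{\frac2d}m^{-\frac{s-s'}{d}}+m^{\frac{s'}{d}}p^{\frac2d}q^{-\frac{\lambda}{m}}\Bigr).
\end{equation}
Each trunk network has depth $1+\log_2(dn)$ and width $4n-4+6d$. Each branch network has $C_19^mq$ parameters; it is shallow for $\lambda=1$ and becomes deeper as $\lambda$ grows. The constants do not depend on $p,m,q$. The last term of \eqref{yang} is the hardest to obtain, since it comes from the optimal rates of \citet{mhaskar1996} and \citet{shen2022}, and the latter needs a bit-extraction construction. It is natural to ask:

\textbf{Q1:} Can \eqref{yang} be proved directly, with no approximation theorem for neural networks as an input?

It can. The condition $s'>n+\frac d2$ is strict, so accuracy $m^{-(s-s')/d}$ is already available from a subgrid of $\kappa=O(m^a)$ sensors, with $a<1$. A one-hidden-layer network can tabulate the operator on these $\kappa$ values using $\kappa^{O(\kappa)}$ neurons. For large $m$ this is less than $2^m$, whatever the constant in the exponent. Hence no estimate on the branch networks has to be sharp, and $q$ and $\lambda$ play no role.

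\citet[Theorem~2]{yang2024} also bounds the generalization error, passing through a contraction inequality, Dudley's integral, covering numbers and the pseudo-dimension of the full model. This suggests a second question.

\textbf{Q2:} Is it necessary to measure the complexity of the branch and trunk networks together?

It is not. When $\vy$ is fixed, the trunk networks enter the residual only through $O(p)$ real numbers. When $f$ is fixed, the same is true of the branch networks. One count of sign patterns, used twice, then gives the bound.

\subsection{Contributions and Organization of the Paper}

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:app} contains the main result, Theorem~\ref{thm:app}, which gives \eqref{yang} without its third term and without the factor $p^{2/d}$. Besides the two network theorems mentioned above, the proof dispenses with averaged Taylor polynomials and their coefficient functionals, with the pseudo-spectral reconstruction of $f$ and its Lipschitz constant, and with norm estimates for the trunk basis. Section~\ref{sec:gen}, which is independent of Section~\ref{sec:app}, treats the generalization error. Proofs not given in these sections are written out in the two appendices.

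\subsection{Related works}

\textbf{Function Learning:} Our trunk networks are monomials times a partition of unity. This construction is due to \citet{yarotsky2017} and is also the one used by \citet{yang2024}; we only shorten its analysis. Exact multiplication by squared ReLU units appears in \citet{li2020}. Building a shallow network from a trigonometric expansion, one ridge function at a time, is a classical method; see \citet{barron1993} and, for $L^2$ bounds on Lipschitz functions that are explicit in the dimension, \citet{hsu2021}. Proposition~\ref{prop:sample} is a simple case of the sampling inequalities of \citet{narcowich2005} and \citet{wendland2005}, proved by the usual local polynomial argument.

\textbf{Functional and Operator Learning:} \citet{mhaskar1997} obtained nearly optimal rates for approximating continuous functionals by shallow networks. Separating the projection error onto the trunk space from the other errors follows \citet{lanthaler2022}. Closest to our branch construction are \citet{liu2024}, who approximate Lipschitz operators uniformly by deep ReLU DeepONets of size $\kappa^{O(\kappa)}$ in the number $\kappa$ of sensors, and \citet{yang2026}, who treat multi-input operators in Sobolev norms. We share with them the idea of tabulating the operator on a grid of sensor values. What we add is that, after the sensors are thinned, such a table already proves \eqref{yang} for every $\lambda$, with a single hidden layer.

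\textbf{Generalization:} Counting sign patterns layer by layer is the method of \citet{bartlett1998,bartlett2019}. It has been applied to derivatives of networks by \citet{yang2023} and \citet{tepakbong2026}. The reduction of a bounded loss to its level sets is from \citet{vapnik1998}. The splitting of the generalization error into two one-sample errors is from \citet{yang2024}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

\textbf{1}. Put $\sigma_1(x)=\max\{0,x\}$ and $\sigma_2(x)=\sigma_1(x)^2$. A $\sigma_i$-NN is a fully connected network with affine output layer in which each hidden neuron has a fixed activation $\sigma_j$, $j\le i$. Its depth is the number of hidden layers, and its width is the size of the largest one.

\textbf{2}. $W^{n,\infty}$ and $H^s$ are the Sobolev spaces on $\Omega$. For non-integer $t>0$, $C^t$ is the space of functions on $\Omega$ whose derivatives of order at most $\lfloor t\rfloor$ are H\"older continuous with exponent $t-\lfloor t\rfloor$. By the Sobolev embedding theorem, $H^s\subset C^t$ continuously if $t<s-\frac d2$.

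\textbf{3}. For $h>0$ let $\Gamma_h=h\sZ^d\cap[0,1)^d$. Given $m$, put $N=\lfloor m^{1/d}\rfloor$ and let $\fD f\in\sR^m$ list the values of $f$ on $\Gamma_{1/N}$, padded with zeros. When $m$ is the $d$-th power of an odd integer, this is the encoder of \citet{yang2024}.

\textbf{4}. $|\cdot|_\infty$ is the maximum norm of a vector. The constant $C$ may change between occurrences.

\subsection{Errors in physics-informed training}

For the approximation error we assume the following.

\begin{assumption}\label{ass:op}
Let $n\ge2$ be an integer and $s>n+\frac d2$. Every $f\in\fX$ satisfies $\max\{\|f\|_{W^{n,\infty}},\|f\|_{H^s}\}\le A$, and $\fG_*:\fX\to W^{n,\infty}$ satisfies
\[
\|\fG_*(f)-\fG_*(g)\|_{W^{n,\infty}}\le\Lambda\|f-g\|_{W^{n,\infty}}\qquad(f,g\in\fX).
\]
\end{assumption}

These hypotheses are among those of \citet[Theorem~1]{yang2024}: the Lipschitz bound is Assumption~1(ii) there. We need neither periodicity nor parts (i) and (iii) of that assumption. Comparison with one fixed $g\in\fX$ shows that $\fG_*(\fX)$ is bounded in $W^{n,\infty}$, and hence in $H^2$.

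For the generalization error, let $\mu$ be a probability measure on $\fX$. Draw $f_1,\dots,f_M$ from $\mu$ and $\vy_1,\dots,\vy_P$ uniformly from $\Omega$, all independently. With the residual $\rho_{\vtheta}(f,\vy)=\fL\fG(f;\vtheta)(\vy)-f(\vy)$, define
\[
L_D(\vtheta)=\int_{\fX}\int_\Omega\rho_{\vtheta}(f,\vy)^2\,\mathrm d\vy\,\mathrm d\mu(f),
\qquad
L_S(\vtheta)=\frac1{MP}\sum_{i=1}^M\sum_{j=1}^P\rho_{\vtheta}(f_i,\vy_j)^2 .
\]
Pointwise derivatives of a network are computed by the chain rule, with $\sigma_1'=\mathbf 1_{(0,\infty)}$, $\sigma_1''=0$ and $\sigma_2''=2\sigma_1'$. As usual, suprema under an expectation are assumed measurable. The boundary penalty is discussed in Remark~\ref{rem:bd}.

\section{Approximation Error}\label{sec:app}

\begin{theorem}\label{thm:app}
Let Assumption~\ref{ass:op} hold and let $s'\in(n+\frac d2,s)$. For all $p,m\in\sN_+$ there are $\sigma_2$-NNs $\fT_1,\dots,\fT_p$ of depth at most $1+\log_2(dn)$ and width at most $4d+2n$, and $\sigma_1$-NNs $\fB_1,\dots,\fB_p$ with one hidden layer of width at most $2^m$, such that
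\begin{equation}\label{main}
\sup_{f\in\fX}\Bigl\|\fG_*(f)-\sum_{k=1}^p\fB_k(\fD f)\,\fT_k\Bigr\|_{H^2}
\le C\Bigl(p^{-\frac{n-2}{d}}+m^{-\frac{s-s'}{d}}\Bigr),
\end{equation}
where $C$ is independent of $p$ and $m$.
\end{theorem}

\begin{remark}\label{rem:full}
Theorem~\ref{thm:app} contains \citet[Theorem~1]{yang2024}, for every $q\ge1$ and $\lambda\in[1,2]$, with $C_1=1$. Indeed, \eqref{main} implies \eqref{yang}, the encoder maps $\fX$ into $[-A,A]^m$, and $4d+2n\le4n-4+6d$. The branch networks can also be given the shapes described there. Adding idle neurons and identity layers, through which nonnegative values pass unchanged, brings them to width $W=2^m\lfloor q^{1-\lambda/2}\rfloor$ and depth $L=\lfloor q^{\lambda-1}\rfloor$. Then $L=1$ for $\lambda=1$, the ratio $W/L$ decreases as $\lambda$ grows, and the number of parameters is
\[
(m+2)W+1+(L-1)(W^2+W)\le2LW^2\le9^mq .
\]
\end{remark}

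The proof combines three propositions, concerning the trunk, the sensors and the branch.

\subsection{The trunk space}

We only need the span of the trunk networks to be close to every solution. The orthogonal projection in $H^2$ will supply the coefficients.

\begin{proposition}\label{prop:trunk}
For every $p\in\sN_+$ there are $\sigma_2$-NNs $\fT_1,\dots,\fT_p$, of depth at most $1+\log_2(dn)$ and width at most $4d+2n$, whose span $V\subset H^2$ satisfies
\[
\inf_{u\in V}\|v-u\|_{H^2}\le C(n,d)\,p^{-\frac{n-2}{d}}\|v\|_{W^{n,\infty}}\qquad(v\in W^{n,\infty}).
\]
\end{proposition}

This follows by gluing Taylor polynomials with quadratic B-splines; see \ref{app:trunk}.

\subsection{Sampling in Sobolev norms}

We never reconstruct an input from its samples. It is enough to know that two inputs with nearly equal samples are close.

\begin{proposition}\label{prop:sample}
Let $t>n$ be a non-integer and $0<h\le1/\lceil t\rceil$. Then
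\[
\|g\|_{W^{n,\infty}}\le C(t,d)\,h^{-n}\Bigl(\max_{\Gamma_h}|g|+h^t\|g\|_{C^t}\Bigr)\qquad(g\in C^t).
\]
\end{proposition}

This is again Taylor's formula; see \ref{app:sample}.

\subsection{A shallow branch network}

The next proposition allows the output weights to lie in any normed space. It therefore produces all $p$ branch networks at once, with an error that does not depend on $p$.

\begin{proposition}\label{prop:branch}
Let $V$ be a normed space, and let $Z:\fX\to[-1,1]^\kappa$ and $F:\fX\to V$ be maps with $\|F(f)\|\le U$ for all $f$. Let $J\ge\max\{\kappa,2\}$ be an integer, and suppose that
\[
|Zf-Zg|_\infty\le2/J\quad\Longrightarrow\quad\|F(f)-F(g)\|\le\delta .
\]
Then there is a network $\fN(\vz)=v_0+\sum_{i=1}^W\sigma_1(\vw_i\cdot\vz+b_i)\,v_i$, with $v_i\in V$ and $W\le J^{26\kappa}$, such that
\[
\sup_{f\in\fX}\|F(f)-\fN(Zf)\|\le\delta+51U/J .
\]
\end{proposition}

\begin{proof}
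Put $R=J^4$ and $\Xi=\{-\pi+2\pi j/R:0\le j<R\}$. The normalized Fej\'er kernel $\fK(x)=\bigl|\frac1R\sum_{l=0}^{R-1}e^{\mathrm ilx}\bigr|^2$ satisfies
\[
\sum_{\xi\in\Xi}\fK(x-\xi)=1\quad(x\in\sR),\qquad
\fK(x)\le\frac1{R^2\sin^2(x/2)}\le\frac{25}{R^2x^2}\quad(0<|x|\le\pi+1).
\]
The identity follows by expanding the square, and the bound by summing the geometric series. Thus the functions $\fK_{\vxi}(\vz)=\prod_{i=1}^\kappa\fK(z_i-\xi_i)$, $\vxi\in\Xi^\kappa$, are nonnegative and sum to $1$. For $\vz\in[-1,1]^\kappa$, a union bound over the coordinates gives
\begin{equation}\label{tail}
\sum_{\vxi:\,|\vz-\vxi|_\infty>1/J}\fK_{\vxi}(\vz)\le\kappa R\cdot\frac{25J^2}{R^2}\le\frac{25}{J}.
\end{equation}

For each $\vxi$, choose $g\in\fX$ with $|Zg-\vxi|_\infty\le1/J$ and set $u_{\vxi}=F(g)$. If there is no such $g$, set $u_{\vxi}=0$. For $f\in\fX$, the norm $\|F(f)-u_{\vxi}\|$ is at most $\delta$ when $|Zf-\vxi|_\infty\le1/J$, and is always at most $2U$. By \eqref{tail},
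\begin{equation}\label{table}
\Bigl\|F(f)-\sum_{\vxi\in\Xi^\kappa}\fK_{\vxi}(Zf)\,u_{\vxi}\Bigr\|\le\delta+\frac{50U}{J}.
\end{equation}

Finally, each weight is an average of cosines,
\[
\fK_{\vxi}(\vz)=R^{-2\kappa}\sum_{\vl,\vl'\in\{0,\dots,R-1\}^\kappa}\cos\bigl((\vl-\vl')\cdot(\vz-\vxi)\bigr),
\]
whose arguments lie in $[-5\kappa R,5\kappa R]$ for $\vz\in[-1,1]^\kappa$. On this interval replace $\cos$ by its piecewise linear interpolant with mesh $1/(JR^\kappa)$, which is a constant plus a combination of $10\kappa JR^{\kappa+1}$ translates of $\sigma_1$. Since $\cos$ is $1$-Lipschitz, each of the $R^\kappa$ weights changes by at most $1/(JR^\kappa)$. The sum in \eqref{table} therefore changes by at most $U/J$, and it becomes a network of width at most $R^{3\kappa}\cdot10\kappa JR^{\kappa+1}=10\kappa J^{16\kappa+5}\le J^{26\kappa}$.
\end{proof}

Theorem~\ref{thm:app} follows by taking for $F$ the projection of $\fG_*$ onto the trunk space, and for $Z$ the samples on a coarse subgrid. The parameters are chosen in \ref{app:main}.

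\section{Generalization Error}\label{sec:gen}

Fix an architecture \eqref{don} whose branch networks are $\sigma_1$-NNs of depth $L_B$ and width $W_B$, and whose trunk networks are $\sigma_2$-NNs of depth $L_T$ and width $W_T$. Let $\Theta$ be the set of admissible parameters. The hypotheses are those of \citet[Assumption~2]{yang2024}.

\begin{assumption}\label{ass:gen}
\textbf{(i) Boundedness:} $|\rho_{\vtheta}(f,\vy)|\le\min\{\Psi(f),\Phi(\vy)\}$ for all $\vtheta\in\Theta$, $f\in\fX$ and $\vy\in\Omega$, where $\int\Psi^2\,\mathrm d\mu\le G^2$ and $\int\Phi^2\,\mathrm d\vy\le G^2$.

\textbf{(ii) Polynomial:} $\fL u$ is a polynomial of degree $d_{\fL}\ge1$ in $(D^{\valpha}u)_{|\valpha|\le2}$.
\end{assumption}

We use two textbook facts. The first is a form of the theorem of \citet{warren1968}.

\begin{lemma}[{\citealp[Theorem~8.3]{anthony1999}}]\label{lem:warren}
Let $Q_1,\dots,Q_r$ be real polynomials in $w\le r$ variables, of degree at most $\Delta\ge1$. Then $(\mathbf 1[Q_i(\vomega)>0])_{i\le r}$ takes at most $2(2er\Delta/w)^w$ values as $\vomega$ ranges over $\sR^w$.
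\end{lemma}

\begin{lemma}[{\citealp[Lemmas~26.2 and~26.8]{shalev2014}}]\label{lem:vc}
Suppose that a class of $\{0,1\}$-valued functions $g$ has at most $e^H$ distinct restrictions to any $N$ points. Then, for i.i.d.\ $\zeta,\zeta_1,\dots,\zeta_N$,
\[
\E\sup_g\Bigl[\E g(\zeta)-\frac1N\sum_{i=1}^Ng(\zeta_i)\Bigr]\le2\sqrt{2H/N}.
\]
\end{lemma}

Consider a network with $L$ hidden layers, whose weights and biases are distinct coordinates of $\vomega\in\sR^w$ and whose input is determined by $\zeta$. The \emph{state} of a neuron records whether its pre-activation is positive. Say that a loss $\ell(\vomega,\zeta)$ has \emph{type} $(L,w,\Delta)$ if there is such a network for which, for each $\zeta$, the following are polynomials in $\vomega$ of degree at most $\Delta$:
\begin{itemize}
\item each pre-activation, once the states in all earlier layers are fixed;
\item the loss, once all states are fixed.
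\end{itemize}

\begin{proposition}\label{prop:count}
Let $\ell$ have type $(L,w,\Delta)$, and suppose $0\le\ell(\vomega,\cdot)\le b$ for all $\vomega$ in a set $S\subset\sR^w$. Then, for i.i.d.\ $\zeta,\zeta_1,\dots,\zeta_N$,
\[
\E\sup_{\vomega\in S}\Bigl[\E\ell(\vomega,\zeta)-\frac1N\sum_{i=1}^N\ell(\vomega,\zeta_i)\Bigr]
\le2b\sqrt{\frac{2(L+1)w\log(11N\Delta)}{N}} .
\]
\end{proposition}

\begin{proof}
Fix $N$ points and a level $\tau$. Each layer has at most $w$ neurons, since each neuron has its own bias. Once the earlier states at all $N$ points are given, the states of a layer are decided by at most $Nw$ polynomials. By Lemma~\ref{lem:warren} with $r=Nw$, repeating polynomials if necessary, there are at most $2(2eN\Delta)^w\le(11N\Delta)^w$ possibilities. The same bound applies to the $N$ indicators $\mathbf 1[\ell>\tau]$ once all states are given. So these indicators form at most $(11N\Delta)^{(L+1)w}$ vectors. Now write $\ell=\int_0^b\mathbf 1[\ell>\tau]\,\mathrm d\tau$, move the supremum inside the integral, and apply Lemma~\ref{lem:vc} for each $\tau$.
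\end{proof}

Applying this once with $\vy$ fixed and once with $f$ fixed gives the following theorem; see \ref{app:gen}.

\begin{theorem}\label{thm:gen}
Let Assumption~\ref{ass:gen} hold and let $M,P\ge2$. Then
\[
\E\sup_{\vtheta\in\Theta}\bigl[L_D(\vtheta)-L_S(\vtheta)\bigr]
\le CG^2\sqrt p\left(L_BW_B\sqrt{\frac{\log(L_BM)}{M}}+L_TW_T\sqrt{\frac{L_T+\log P}{P}}\right).
\]
The constant $C$ depends only on $d$, $d_{\fL}$ and $m$, and not on $m$ if $W_B\ge m$. In particular, if $L_TL_BW_BW_T\ge2$, an empirical minimizer $\vtheta_S\in\Theta$ satisfies
\begin{align*}
&\E\bigl[L_D(\vtheta_S)-L_S(\vtheta_S)\bigr]\\
&\qquad\le CG^2\Bigl(p\bigl(L_T^3W_T^2+L_B^2W_B^2\bigr)\log_2(L_TL_BW_BW_T)\Bigr)^{\frac12}\Bigl(\frac{\log P}{\sqrt P}+\frac{\log M}{\sqrt M}\Bigr).
\end{align*}
\end{theorem}

\begin{remark}\label{rem:bd}
The last display is the bound of \citet[Theorem~2]{yang2024}. The loss first introduced in that paper also has a boundary penalty. However, that bound does not involve the number of boundary samples, and its proof treats only the interior residual, so we have stated it for the interior residual. Our proof does not use the law of $\vy$. It applies to the boundary term as well, with $P$ the number of boundary samples, provided $\fG(f;\vtheta)$ has envelopes on $\partial\Omega$ as in Assumption~\ref{ass:gen}(i).
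\end{remark}

\section{Conclusion}

The approximation bound \eqref{yang} follows from two applications of Taylor's formula and one Fej\'er average, and the generalization bound follows from one counting argument. The first proof also shows that the exponent $\lambda$ in \eqref{yang} does not by itself demonstrate an advantage of deep branch networks, because the factor $9^m$ in the budget already pays for a shallow network with a smaller error bound. We do not claim that depth is useless. For fixed $m$ it improves the rate for Lipschitz functions on the whole cube $[-A,A]^m$, a result that we neither use nor reprove. A separation for operators would require a lower bound for shallow branch networks.

\appendix

\section{Proof of the Approximation Bound}

\subsection{Proof of Proposition~\ref{prop:trunk}}\label{app:trunk}

\begin{proof}
If $p<(3n)^d$, zero networks suffice. Otherwise put $K=\lfloor p^{1/d}/(3n)\rfloor\ge p^{1/d}/(6n)$. The quadratic B-spline
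\[
\varphi(x)=\tfrac12\bigl(\sigma_2(x)-3\sigma_2(x-1)+3\sigma_2(x-2)-\sigma_2(x-3)\bigr)
\]
lies in $W^{2,\infty}(\sR)$, vanishes outside $(0,3)$, and its integer translates sum to $1$. Hence the functions $\varphi_{\vnu}(\vy)=\prod_{i=1}^d\varphi(Ky_i-\nu_i)$, $\vnu\in\{-2,\dots,K-1\}^d$, sum to $1$ on $\Omega$, and almost every point lies in at most $3^d$ of their supports. Take as trunk functions the products $\vy^{\valpha}\varphi_{\vnu}(\vy)$ with $|\valpha|<n$. There are at most $n^d(K+2)^d\le p$ of them, and we add zero functions to reach $p$.

Let $Q_{\vnu}$ be the Taylor polynomial of $v$ of degree $n-1$ at a point of $\Omega\cap\operatorname{supp}\varphi_{\vnu}$. Almost everywhere on this set, for $|\valpha|\le2$,
\[
|D^{\valpha}(v-Q_{\vnu})|\le CK^{|\valpha|-n}\|v\|_{W^{n,\infty}},\qquad|D^{\valpha}\varphi_{\vnu}|\le CK^{|\valpha|}.
\]
The function $u=\sum_{\vnu}\varphi_{\vnu}Q_{\vnu}$ belongs to $V$. Leibniz' rule applied to $v-u=\sum_{\vnu}\varphi_{\vnu}(v-Q_{\vnu})$ gives $\|v-u\|_{H^2}\le CK^{2-n}\|v\|_{W^{n,\infty}}$, as required.

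It remains to check the network size. Four neurons multiply two numbers:
\[
4xy=\sigma_2(x+y)+\sigma_2(-x-y)-\sigma_2(x-y)-\sigma_2(y-x).
\]
Each trunk function is a product of $j=d+\lfloor n/2\rfloor\ge2$ factors, namely $d$ B-splines and $\lfloor n/2\rfloor$ monomials of degree at most $2$. The first hidden layer computes each factor with four neurons. A further $\lceil\log_2j\rceil$ layers multiply them in pairs, an unpaired factor being multiplied by $1$. The width is at most $4j\le4d+2n$. The depth is at most $1+\log_2(dn)$, because $2^{\lceil\log_2j\rceil}\le2j-2\le2d+n-2\le dn$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sample}}\label{app:sample}

\begin{proof}
Put $r=\lfloor t\rfloor\ge n$ and fix $\vx\in\Omega$. Since $h\le1/(r+1)$, there is a block $\vb+h\{0,\dots,r\}^d\subset\Gamma_h$ with $\vx\in\vb+h[0,r+1]^d$. On this block, the Taylor polynomial $Q$ of $g$ of degree $r$ at $\vx$ satisfies
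\[
|Q|\le\max_{\Gamma_h}|g|+Ch^t\|g\|_{C^t}.
\]
A polynomial of degree at most $r$ that vanishes on $\{0,\dots,r\}^d$ is zero. So the maximum modulus on this set is a norm on the finite-dimensional space of such polynomials, and it is equivalent to the norm of $W^{r,\infty}([0,r+1]^d)$. Apply this to $Q(\vb+h\,\cdot)$, and use $D^{\valpha}g(\vx)=D^{\valpha}Q(\vx)$ and $h^{-|\valpha|}\le h^{-n}$ for $|\valpha|\le n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:app}}\label{app:main}

\begin{proof}
Since $s'>n+\frac d2$, we can fix a non-integer $t$ with $n+s-s'<t<s-\frac d2$. Then $\fX$ is bounded in $C^t$, and
\[
a:=\frac{s-s'}{t-n}\in(0,1).
\]
With $N=\lfloor m^{1/d}\rfloor$, put
\[
h=\lceil N^{1-a}\rceil/N,\qquad\kappa=|\Gamma_h|=\lceil1/h\rceil^d,\qquad J=\kappa^{\lceil t\rceil}.
\]
Then $\Gamma_h\subset\Gamma_{1/N}$ and $N^{-a}\le h\le2N^{-a}$. Moreover $1/J\le h^t$ and $\kappa\le2^dm^a$, so $J^{26\kappa}=\exp(O(m^a\log m))$. Consequently there is $m_0=m_0(a,t,d)$ such that, for $m\ge m_0$,
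\[
h\le1/\lceil t\rceil,\qquad J\ge\kappa\ge2,\qquad J^{26\kappa}\le2^m .
\]
For $m<m_0$, zero networks satisfy \eqref{main} with a suitable $C$, because $U:=\sup_{f\in\fX}\|\fG_*(f)\|_{H^2}$ is finite. Assume now $m\ge m_0$.

Let $V$ be the space of Proposition~\ref{prop:trunk} with the $H^2$-norm, and let $\Pi:H^2\to V$ be the orthogonal projection. Define $F(f)=\Pi\fG_*(f)$ and $Zf=A^{-1}f|_{\Gamma_h}\in[-1,1]^\kappa$, so that $\|F(f)\|_{H^2}\le U$. If $|Zf-Zg|_\infty\le2/J$, then $\max_{\Gamma_h}|f-g|\le2Ah^t$, and Assumption~\ref{ass:op} and Proposition~\ref{prop:sample} give
\[
\|F(f)-F(g)\|_{H^2}\le C\Lambda\|f-g\|_{W^{n,\infty}}\le Ch^{t-n}.
\]
Proposition~\ref{prop:branch}, with $\delta=Ch^{t-n}$, now provides a $V$-valued network $\fN$ of width at most $2^m$. For every $f\in\fX$,
\begin{align*}
\|\fG_*(f)-\fN(Zf)\|_{H^2}
&\le\|\fG_*(f)-\Pi\fG_*(f)\|_{H^2}+\|F(f)-\fN(Zf)\|_{H^2}\\
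&\le Cp^{-\frac{n-2}{d}}+Ch^{t-n}+51Uh^t
\le C\Bigl(p^{-\frac{n-2}{d}}+m^{-\frac{s-s'}{d}}\Bigr),
\end{align*}
where we used $a(t-n)=s-s'$ and $N\ge m^{1/d}/2$.

Write the output weights of $\fN$ as $v_i=\sum_kc_{ik}\fT_k$. Since $Zf$ is a linear function of $\fD f$, the formula
\[
\fB_k(\fD f)=c_{0k}+\sum_{i\ge1}c_{ik}\,\sigma_1(\vw_i\cdot Zf+b_i)
\]
defines a $\sigma_1$-NN on $\sR^m$ with one hidden layer of width at most $2^m$, and $\fN(Zf)=\sum_k\fB_k(\fD f)\fT_k$.
\end{proof}

\section{Proof of the Generalization Bound}\label{app:gen}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Add and subtract $\frac1M\sum_i\int_\Omega\rho_{\vtheta}(f_i,\vy)^2\,\mathrm d\vy$, and move the suprema inside the averages. Since the two samples are independent,
\begin{align*}
\E\sup_{\Theta}[L_D-L_S]
&\le\int_\Omega\E\sup_{\Theta}\Bigl[\int_{\fX}\rho_{\vtheta}(f,\vy)^2\,\mathrm d\mu(f)-\frac1M\sum_{i=1}^M\rho_{\vtheta}(f_i,\vy)^2\Bigr]\mathrm d\vy\\
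&\quad+\int_{\fX}\E\sup_{\Theta}\Bigl[\int_\Omega\rho_{\vtheta}(f,\vy)^2\,\mathrm d\vy-\frac1P\sum_{j=1}^P\rho_{\vtheta}(f,\vy_j)^2\Bigr]\mathrm d\mu(f).
\end{align*}
For each $(f,\vy)$, the loss $\rho_{\vtheta}(f,\vy)^2$ is a polynomial of degree $2d_{\fL}$ in the sums $\sum_k\fB_k(\fD f)D^{\valpha}\fT_k(\vy)$, $|\valpha|\le2$.

In the first integrand $\vy$ is fixed. Let $\vomega$ consist of the branch parameters and the numbers $D^{\valpha}\fT_k(\vy)$, regarded as free variables, and let $S$ be the set of $\vomega$ arising from $\Theta$. Placed side by side, the $p$ branch networks form one network of depth $L_B$. With the earlier states fixed, its pre-activations in layer $j$ have degree at most $j$ in $\vomega$, the output counting as layer $L_B+1$. So the loss has type $(L_B,w,\,2d_{\fL}(L_B+2))$ with $w\le CpL_BW_B^2$. Proposition~\ref{prop:count} bounds the first integrand by
\[
C\Phi(\vy)^2\sqrt p\,L_BW_B\sqrt{\log(L_BM)/M}.
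\]

In the second integrand $f$ is fixed. Now let $\vomega$ consist of the trunk parameters and the $p$ numbers $\fB_k(\fD f)$, and define $S$ in the same way. With the earlier states fixed, the trunk pre-activations in layer $j$ are polynomials in $(\vy,\vomega)$ of degree at most $2^j-1$ in $\vomega$, since a layer turns degree $D$ into at most $2D+1$. The chain rule differentiates these polynomials in $\vy$, which does not raise their degree in $\vomega$. So the loss has type $(L_T,w,\,d_{\fL}2^{L_T+2})$ with $w\le CpL_TW_T^2$. Proposition~\ref{prop:count} bounds the second integrand by
\[
C\Psi(f)^2\sqrt p\,L_TW_T\sqrt{(L_T+\log P)/P}.
\]

Integrating and using Assumption~\ref{ass:gen}(i) proves the first assertion. The second follows from $L_T+\log P\le CL_T\log^2P$ and $\log(L_BM)\le C\log_2(L_TL_BW_BW_T)\log^2M$.
\end{proof}

\end{document}
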